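\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\Z}{\mathcal Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ba}{\mathbf a}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\STP}{\mathrm{STP}}
\newcommand{\PP}{\mathrm P}

\title{All or Nothing:\\ Total Positivity, Single Crossing, and Transversality}
\author{Claude}
\date{Autonomous unpublished manuscript}

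\begin{document}
\maketitle

\begin{abstract}
Under strictly increasing likelihood ratios, the integral of a single-crossing function may cross zero with zero derivative, and at a given parameter this may happen for some integrands and not for others. We ask when transversality is independent of the integrand, and show that one more order of total positivity suffices. If a positive continuous kernel on a product of open intervals has strictly increasing likelihood ratios and is totally positive of order three, then one change of parameter gives every crossing positive and finite one-sided derivatives, and the score, where it exists, is either strictly increasing or constant. For smooth kernels we classify the gap between strict and extended total positivity at every order. The zero sets of the Wronskians of a strictly totally positive kernel of order $n$ are closed, nowhere dense and nested; those of order below $n$ are unions of horizontal and vertical lines; and every family with these properties occurs. In the auctions of DeMarzo, Kremer and Skrzypacz (2005), positivity of order three restores, at every interior type and with an explicit lower bound, the strict ranking of slopes that Orrillo (2026a) showed can fail.
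\end{abstract}

\newpage

\begin{flushright}
\begin{minipage}{0.5\textwidth}
\small\itshape
Ab uno disce omnes.\\[0.5ex]
\upshape From one, learn them all.\\[0.5ex]
--- Virgil, \emph{Aeneid}, Book~II
\end{minipage}
\end{flushright}
\vspace{2ex}

\section{Introduction}

Integrate a function of a state that changes sign once against a positive kernel that depends on a parameter. \citet{Orrillo2026a} shows that all such integrals satisfy strict single crossing exactly when the likelihood ratios of the kernel are strictly increasing. They are all \emph{transversal}, that is, they have a positive derivative where they vanish, exactly when the score is strictly increasing. The second condition is stronger, and the difference invalidates Lemma~5 of \citet{DKS2005}, henceforth DKS, when their assumption is read in ratio form.

The two examples in that paper are of different kinds. For the kernel $e^{xy^3}$, every crossing at $y=0$ has zero derivative, because the parameter comes to a halt there. For the density that contradicts the lemma of DKS, some crossings at a given type are transversal and others are not, and \citet{Orrillo2026b} proves that no reparametrization that keeps the density differentiable repairs this. We ask what property of a kernel excludes the second kind of failure. \emph{When does the behaviour of one crossing determine that of all the others?}

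It is enough that the $3\times3$ minors of the kernel do not take both signs. Like the likelihood ratio condition, which concerns $2\times2$ minors, this hypothesis involves only the order of states and of parameters. Yet it has consequences for derivatives, and the same happens at every order. For positive continuous kernels on a product of open intervals we prove the following.
\begin{itemize}
\item If the minors of order at most $n$ are positive and those of order $n+1$ do not take both signs, the minors of order $n$ satisfy a Harnack inequality. On compact rectangles, and up to bounded factors, they are a function of the states times a function of the parameters (Theorem~\ref{thm:harnack}).
\item Under this hypothesis with $n=2$, a single rescaling of the parameter gives all crossings positive and finite one-sided derivatives (Theorem~\ref{thm:scale}). No differentiability is assumed. At a parameter where the score exists, either all crossings are transversal or none is (Corollary~\ref{cor:aon}).
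\item For smooth kernels there is a converse. The cross-partial derivative of the logarithm is everywhere positive if and only if likelihood ratios are strictly increasing, that derivative does not vanish along an entire horizontal or vertical line, and on each compact rectangle some positive power of the kernel is totally positive of order three (Theorem~\ref{thm:char}).
\item For smooth kernels that are strictly totally positive of order $n\le\infty$, we determine all possible zero sets of the Wronskians of orders up to $n$, which are the higher-order analogues of that cross-partial derivative (Theorem~\ref{thm:class}). Below order $n$ they are unions of horizontal and vertical lines. At a finite top order, any closed nowhere dense set containing the preceding ones can occur.
\end{itemize}

DKS normalize the signal so that the expected payoff has slope one in it. This supplies one transversal crossing at every type. If the density is also totally positive of order three, all the others follow, and their Lemma~5 holds at every interior type (Proposition~\ref{prop:dks}). We also bound the difference of slopes from below in terms of the densities of just three types (Proposition~\ref{prop:bound}).

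The closest work is \citet{Orrillo2026a,Orrillo2026b}, which uses minors of order two only; the second paper asks which failures of transversality can be removed simultaneously (see Remark~\ref{rem:remove}). An analogous gap, between strict single crossing and the strict Spence--Mirrlees condition, was found by \citet{EdlinShannon1998}. Our tools are classical. The monotonicity of ratios of minors, the link between order three and convexity, and the passage from positive Wronskians to positive minors belong to the theory set out by \citet{Karlin1968}; \citet{Jewitt1988} uses order three in agency problems. Our subject is the reverse passage, from minors to Wronskians. \citet{deBoorPinkus1982} and \citet{Pinkus2008} show that a vanishing minor of a totally positive matrix forces others to vanish. Proposition~\ref{prop:grid} is an infinitesimal counterpart, for kernels in which no minor of the order concerned vanishes. The use of powers has a precedent for matrices in \citet{FallatJohnson2007}, and the recursion for Wronskians in Theorem~\ref{thm:class}, now called the two-dimensional Toda equation, goes back to \citet{Darboux1889}. We know of no earlier statement of the dichotomy or of the classification.

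The results have limits. We do not claim that positivity of order three is necessary for transversality; our converse concerns powers of the kernel and the cross-partial derivative. The left and right derivatives in Theorem~\ref{thm:scale} can differ, though only at countably many parameters (Example~\ref{ex:corner}). Endpoints must be excluded: the lemma of DKS can fail at the lowest type even for a density that is totally positive of all orders (Example~\ref{ex:end}).

\section{Definitions}

Throughout, $A$ and $B$ are nonempty open intervals and $g:A\times B\to(0,\infty)$ is continuous. \emph{Smooth} means $C^\infty$. When they exist, $q=\partial_y\log g$ is the \emph{score} and $r=\partial_x\partial_y\log g$ is the \emph{cross-partial}.

Following \citet{Orrillo2026a}, $\W$ denotes the bounded measurable functions $f$, compactly supported in $A$ and not almost everywhere zero, such that $f(x)>0$ implies $f(x')\ge0$ for all $x'>x$. Put $h_f(y)=\int_Af(x)g(x,y)\,dx$. We say that $f\in\W$ \emph{crosses at} $y_0$ if $h_f(y_0)=0$. Then $f$ takes both signs, and the point $x_f=\inf\{f>0\}\in A$ satisfies $(x-x_f)f(x)\ge0$ for all $x$.

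Bold letters denote strictly increasing tuples, and $\bx\le\bx'$ is the coordinatewise order. For $m$-tuples $\bx$ in $A$ and $\by$ in $B$, the \emph{minor of order $m$} is $g[\bx;\by]=\det\big(g(x_i,y_j)\big)$.

\begin{definition}
The kernel is \emph{totally positive of order $n$} ($\TP_n$) if its minors of order at most $n$ are non-negative, and \emph{strictly} so ($\STP_n$) if they are positive; $n=\infty$ is allowed. For finite $n\ge2$, it has \emph{property $\PP_n$} if it is $\STP_n$ and, for some $\epsilon\in\{1,-1\}$, every minor of order $n+1$ multiplied by $\epsilon$ is non-negative.
\end{definition}

Thus $\STP_2$ means strictly increasing likelihood ratios, and $\STP_2$ together with $\TP_3$ implies $\PP_2$. The kernel $e^{u(x)w(y)}$, with $u$ and $w$ continuous and strictly increasing, is $\STP_\infty$.

\begin{definition}
For smooth $g$, the \emph{Wronskian of order $m$} is $W_m=\det\big(\partial_x^i\partial_y^jg\big)_{0\le i,j<m}$, with $W_0=1$, and $\Z_m$ is its zero set in $A\times B$. The kernel is \emph{extended totally positive of order $n$} if $W_1,\dots,W_n$ are everywhere positive. A \emph{line} is a set $\{x\}\times B$ or $A\times\{y\}$, and a \emph{grid} is a union of lines, possibly empty.
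\end{definition}

Note that $W_1=g$ and $W_2=g^2r$. Closed subsets of $A\times B$ are meant in the relative topology. We use four classical facts; see \citet[Chapters~0 and~2]{Karlin1968} for the first three and \citet{Bocher1901} for the last.
\begin{enumerate}
\item[(F1)] \emph{Sylvester's identity.} For a square matrix $M$, rows $i<i'$ and columns $j<j'$,
\[
\det M\,\det M^{ii'}_{jj'}=\det M^i_j\,\det M^{i'}_{j'}-\det M^i_{j'}\,\det M^{i'}_j ,
\]
where superscripts are deleted rows and subscripts are deleted columns. Applied to the last two rows and columns of a Wronskian, it gives
\begin{equation}\label{eq:toda}
W_{m+1}W_{m-1}=W_m^2\,\partial_x\partial_y\log W_m\qquad\text{wherever }W_m>0 .
\end{equation}
\item[(F2)] Let $g$ be smooth and $\Delta(\bx)=\prod_{i<j}(x_j-x_i)$. As an $m$-tuple $\by$ collapses to a point $y$, $g[\bx;\by]/\Delta(\by)$ tends to $\kappa_m\det\big(\partial_y^{j-1}g(x_i,y)\big)$, where $\kappa_m>0$ depends only on $m$. If $\bx$ also collapses to $x$, then $g[\bx;\by]/(\Delta(\bx)\Delta(\by))$ tends to $\kappa_m^2W_m(x,y)$.
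\item[(F3)] A smooth kernel with $W_1,\dots,W_n>0$ on an open rectangle is $\STP_n$ there.
\item[(F4)] If the Wronskian of smooth functions $u_1,\dots,u_m$ vanishes on an interval where that of $u_1,\dots,u_{m-1}$ has no zero, then $u_m$ is a linear combination of $u_1,\dots,u_{m-1}$ on that interval.
\end{enumerate}

\section{A Harnack inequality for minors}

For an $\STP_n$ kernel and $n$-tuples $\bx,\bx',\by,\by'$, let
\[
\Lambda(\bx,\bx';\by,\by')=\log\frac{g[\bx;\by]\,g[\bx';\by']}{g[\bx;\by']\,g[\bx';\by]} .
\]
This is additive in the first pair, $\Lambda(\bx,\bx'';\cdot)=\Lambda(\bx,\bx';\cdot)+\Lambda(\bx',\bx'';\cdot)$, and likewise in the second. We begin with the monotonicity of ratios of minors, in the form we need.

\begin{lemma}\label{lem:mono}
If $g$ has property $\PP_n$, $\bx\le\bx'$ and $\by\le\by'$, then $\epsilon\Lambda(\bx,\bx';\by,\by')\ge0$.
\end{lemma}

\begin{proof}
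Suppose first that $\bx,\bx'$ differ in exactly one coordinate, and so do $\by,\by'$. Then (F1), applied to the matrix with rows $\bx\cup\bx'$ and columns $\by\cup\by'$, reads
\[
g[\bx;\by]\,g[\bx';\by']-g[\bx;\by']\,g[\bx';\by]=g[\bx\cap\bx';\by\cap\by']\;g[\bx\cup\bx';\by\cup\by'] .
\]
The first factor on the right is positive and the second is a minor of order $n+1$, which gives the claim. In general, pass from $\bx$ to $\bx'$ by raising one coordinate at a time, starting with the last. Each intermediate tuple is strictly increasing, because $x_i\le x_i'<x'_{i+1}$. Do the same from $\by$ to $\by'$, and use additivity.
\end{proof}

\begin{theorem}\label{thm:harnack}
Let $g$ have property $\PP_n$, and let $I\subset A$ and $J\subset B$ be compact intervals. There is $C<\infty$ such that, for all $n$-tuples $\bx,\bx'$ in $I$ and $\by,\by'$ in $J$,
\begin{equation}\label{eq:harnack}
g[\bx;\by]\,g[\bx';\by']\le C\,g[\bx;\by']\,g[\bx';\by].
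\end{equation}
\end{theorem}

\begin{proof}
Since $A$ is open, it contains $n$-tuples $\bx_-$ to the left of $I$ and $\bx_+$ to the right of $I$. Choose $\by_-$ and $\by_+$ similarly, and put
\[
\omega(\bx,\by)=\epsilon\Lambda(\bx_-,\bx;\by_-,\by),\qquad M=\omega(\bx_+,\by_+).
\]
For $\bx$ in $I$ and $\by$ in $J$, additivity writes $M$ as the sum of $\omega(\bx,\by)$ and three other terms. All four are non-negative by Lemma~\ref{lem:mono}, so $0\le\omega(\bx,\by)\le M$. Finally,
\[
\epsilon\Lambda(\bx,\bx';\by,\by')=\omega(\bx,\by)+\omega(\bx',\by')-\omega(\bx,\by')-\omega(\bx',\by).
\]
Hence $|\Lambda|\le2M$, and we may take $C=e^{2M}$.
\end{proof}

The constant does not depend on the spacing within the tuples, so \eqref{eq:harnack} survives when they collapse. This is how a hypothesis on signs comes to control derivatives.

\section{Transversality}

Fix two states $a<b$ and measure the parameter by
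\[
\tau(y)=\log\frac{g(b,y)}{g(a,y)} .
\]
For an $\STP_2$ kernel, $\tau$ is continuous and strictly increasing. Given $y_0\in B$, define, for $y\ne y_0$,
\begin{equation}\label{eq:Q}
Q_y(x)=\frac1{\tau(y)-\tau(y_0)}\left(\log\frac{g(x,y)}{g(a,y)}-\log\frac{g(x,y_0)}{g(a,y_0)}\right).
\end{equation}
This is the difference quotient for the score of $g(x,y)/g(a,y)$ in the scale $\tau$. It is strictly increasing in $x$, with $Q_y(a)=0$ and $Q_y(b)=1$.

\begin{theorem}\label{thm:scale}
Let $g$ have property $\PP_2$, and let $y_0\in B$.
\begin{enumerate}
\item[(a)] The limits $Q^\pm(x)=\lim_{y\to y_0^\pm}Q_y(x)$ exist, and are finite, continuous and strictly increasing in $x$.
\item[(b)] The set $N$ of parameters $y_0$ at which $Q^+\ne Q^-$ is countable.
\item[(c)] For every $f\in\W$ that crosses at $y_0$,
\[
\lim_{y\to y_0^\pm}\frac{h_f(y)}{\tau(y)-\tau(y_0)}=\int_Af(x)\,Q^\pm(x)\,g(x,y_0)\,dx\in(0,\infty).
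\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\bx=(x_1,x_2)$ and $\ba=(a,b)$, and let $\by=(y_1,y_2)$ be the increasing arrangement of $y_0$ and $y$. Put
\[
L(\bx;\by)=\log\frac{g(x_1,y_1)\,g(x_2,y_2)}{g(x_1,y_2)\,g(x_2,y_1)}>0 .
\]
Then $Q_y(x_2)-Q_y(x_1)=L(\bx;\by)/L(\ba;\by)$. Also $g[\bx;\by]=g(x_1,y_2)g(x_2,y_1)(e^{L(\bx;\by)}-1)$, and $L\to0$ as $y\to y_0$. Therefore
\begin{equation}\label{eq:incr}
Q_y(x_2)-Q_y(x_1)=\big(1+o(1)\big)\,\frac{g(a,y_0)\,g(b,y_0)}{g(x_1,y_0)\,g(x_2,y_0)}\cdot\frac{g[\bx;\by]}{g[\ba;\by]} .
\end{equation}
Choose a pair $\bx_-$ with $\bx_-\le\bx$ and $\bx_-\le\ba$. By Lemma~\ref{lem:mono},
\[
\ell_{\bx}(\by)=\epsilon\log\big(g[\bx;\by]/g[\bx_-;\by]\big)
\]
is non-decreasing in $\by$. It thus has limits $\ell^\pm_{\bx}(y_0)$ as $y\to y_0^\pm$. They are finite, since they lie between the values of $\ell_{\bx}$ at a pair to the left of $y_0$ and at a pair to the right of $y_0$. The same holds for $\ell_{\ba}$. The last quotient in \eqref{eq:incr} equals $\exp\big(\epsilon(\ell_{\bx}-\ell_{\ba})\big)$, so its one-sided limits are positive and finite. As $Q_y(a)=0$, the functions $Q^\pm$ exist, are finite and are strictly increasing.

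For continuity, fix a pair $\by'$. By \eqref{eq:harnack} and \eqref{eq:incr}, $Q^\pm(x_2)-Q^\pm(x_1)\le C'g[\bx;\by']$ for $\bx$ in a compact interval, with $C'$ independent of $\bx$. The right side tends to zero with $x_2-x_1$.

(b) Monotonicity gives $\ell^-_{\bx}(y_0)\le\ell^+_{\bx}(y_0)\le\ell^-_{\bx}(y_0')$ for $y_0<y_0'$. The open intervals $\big(\ell^-_{\bx}(y_0),\ell^+_{\bx}(y_0)\big)$ are therefore disjoint, and only countably many are nonempty. The same holds for $\ell_{\ba}$. Apply this to the pairs formed by $a$ and a rational point of $A$. Outside a countable set of parameters, $Q^+=Q^-$ at all rational points, hence everywhere by continuity.

(c) Write $t=\tau(y)-\tau(y_0)$. By \eqref{eq:Q} and $h_f(y_0)=0$,
\[
\frac{h_f(y)}{t}=\frac{g(a,y)}{g(a,y_0)}\int_Af(x)\,\frac{e^{tQ_y(x)}-1}{t}\,g(x,y_0)\,dx .
\]
The functions $Q_y$ are monotone and have finite one-sided limits, so for $y$ near $y_0$ they are uniformly bounded on the support of $f$. Bounded convergence gives the stated limit. It equals $\int_Af(x)\,[Q^\pm(x)-Q^\pm(x_f)]\,g(x,y_0)\,dx$, which is positive by (a).
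\end{proof}

In particular, if $f_1$ and $f_2$ both cross at $y_0$, then $h_{f_1}/h_{f_2}$ stays between two positive constants in a punctured neighbourhood of $y_0$. All crossings at a given parameter have the same order of contact with zero.

\begin{corollary}[All or nothing]\label{cor:aon}
Let $g$ have property $\PP_2$, and let $g(x,\cdot)$ be differentiable at $y_0$ for every $x$. Exactly one of the following holds:
\begin{enumerate}
\item[(i)] $q(\cdot,y_0)$ is strictly increasing, and $h_f'(y_0)>0$ for every $f\in\W$ that crosses at $y_0$;
\item[(ii)] $q(\cdot,y_0)$ is constant, and $h_f'(y_0)=0$ for every $f\in\W$ that crosses at $y_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The derivative $\tau'(y_0)\ge0$ exists, and \eqref{eq:Q} gives $q(x,y_0)-q(a,y_0)=\tau'(y_0)Q^\pm(x)$. The one-sided derivatives of $h_f$ are $\tau'(y_0)$ times the limits in Theorem~\ref{thm:scale}(c). If $\tau'(y_0)>0$, then $Q^+=Q^-$ and (i) holds. If $\tau'(y_0)=0$, then (ii) holds.
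\end{proof}

\begin{example}[A corner]\label{ex:corner}
On $(0,\infty)^2$ let $g(x,y)=1+xy+x^2(y-1)_+$. Evaluated at increasing points, the system $(1,x,x^2)$ has positive minors. The system $(1,y,(y-1)_+)$ has non-negative minors, and those of $(1,y)$ are positive. By the Cauchy--Binet formula, $g$ is $\STP_2$ and $\TP_\infty$. Its left and right scores at $y=1$ are $x/(1+x)$ and $x$, which are not affinely related. Hence $1\in N$.
\end{example}

\begin{remark}[Simultaneous removal]\label{rem:remove}
Identify kernels that differ by a positive continuous factor depending only on $y$, and assume $\PP_2$. The single scale $\tau$ makes the kernel differentiable, with strictly increasing score, at every parameter outside $N$. At a point of $N$ no scale does so, since $Q_y$ would then have a two-sided limit. Thus every failure that can be removed on its own is removed by $\tau$. \citet{Orrillo2026b} also requires differentiability at the remaining parameters, which we do not address when $N$ is nonempty. If $g$ is real analytic in $y$, then $N$ is empty, because $Q_y(x)$ is a locally bounded quotient of analytic functions of $y$.
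\end{remark}

\section{Strict and extended total positivity}

In this section $g$ is smooth. Extended total positivity implies strict total positivity, by (F3). We determine how the converse can fail.

\begin{proposition}\label{prop:grid}
If a smooth kernel has property $\PP_n$, then $\Z_n$ is a grid.
\end{proposition}

\begin{proof}
By (F2), $W_n\ge0$. Fix $x,x'\in A$ and $y,y'\in B$. Exchange $\by$ and $\by'$ in \eqref{eq:harnack}, divide by $\Delta(\bx)\Delta(\bx')\Delta(\by)\Delta(\by')$, and let the four tuples collapse to these points. For some finite $C$ this gives
\[
W_n(x,y')\,W_n(x',y)\le C\,W_n(x,y)\,W_n(x',y').
\]
If neither line through $(x,y)$ lies in $\Z_n$, we can choose $x'$ and $y'$ so that the left side is positive. Then $W_n(x,y)>0$.
\end{proof}

\begin{theorem}\label{thm:char}
For a smooth kernel the following are equivalent:
\begin{enumerate}
\item[(i)] $r=\partial_x\partial_y\log g$ is positive on $A\times B$;
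\item[(ii)] $g$ is $\STP_2$, $r$ does not vanish identically on any line, and for each compact rectangle in $A\times B$ there is $\alpha>0$ such that $g^\alpha$ is $\TP_3$ on that rectangle.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Integrating $r$ over rectangles shows that $g$ is $\STP_2$. By \eqref{eq:toda}, the second and third Wronskians of $g^\alpha$ are
\[
\alpha r\,g^{2\alpha}\qquad\text{and}\qquad \alpha^2r^2g^{3\alpha}\big(2\alpha r+\partial_x\partial_y\log r\big).
\]
For large $\alpha$ both are positive on an open rectangle containing the given one. Apply (F3).

(ii)$\Rightarrow$(i). By (F2), $r\ge0$. Given $(x,y)$, choose $x'$ and $y'$ with $r(x',y)>0$ and $r(x,y')>0$, and a compact rectangle whose interior contains these three points. On that interior some $g^\alpha$ has property $\PP_2$. By Proposition~\ref{prop:grid}, the zero set of $\alpha rg^{2\alpha}$ there is a grid. It contains neither line through $(x,y)$, so $r(x,y)>0$.
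\end{proof}

\begin{theorem}\label{thm:class}
Let $2\le n\le\infty$, and let a set $\Gamma_m\subseteq A\times B$ be given for each integer $m$ with $2\le m\le n$. The following are equivalent:
\begin{enumerate}
\item[(i)] there is a smooth $\STP_n$ kernel on $A\times B$ with $\Z_m=\Gamma_m$ for all these $m$;
\item[(ii)] the sets $\Gamma_m$ are closed and nowhere dense, and for every $m<n$ the set $\Gamma_m$ is a grid contained in $\Gamma_{m+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). The sets are closed by continuity. For $m<n$ the kernel has property $\PP_m$, so $\Z_m$ is a grid.

To show that $\Z_m\subseteq\Z_{m+1}$ it suffices, by symmetry, to treat a line $A\times\{y\}\subseteq\Z_m$. Let $I\subseteq A$ be an open interval, and let $j$ be the least index such that $W_j(\cdot,y)\equiv0$ on $I$; then $2\le j\le m$. On a subinterval $W_{j-1}(\cdot,y)$ has no zero. There, by (F4), the functions $\partial_y^ig(\cdot,y)$, $0\le i<j$, are linearly dependent, so $W_{m+1}(\cdot,y)$ vanishes. Thus $W_{m+1}(\cdot,y)$ vanishes on a dense subset of $A$, hence on $A$.

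Suppose that some $\Z_m$ with $m\le n$ contains an open rectangle, and take the least such $m$. After shrinking the rectangle, $W_{m-1}$ has no zero on it. By (F4),
\[
\partial_y^{m-1}g(x,y)=\sum_{j=0}^{m-2}c_j(y)\,\partial_y^jg(x,y)
\]
there. Differentiating up to $m-2$ times in $x$ and using Cramer's rule shows that the $c_j$ are continuous. The functions $g(x,\cdot)$ then solve one linear differential equation of order $m-1$, so any $m$ of them are linearly dependent. This contradicts $\STP_m$.

(ii)$\Rightarrow$(i). Increasing diffeomorphisms of $A$ and $B$ preserve $\STP_n$ and multiply each Wronskian by a positive function. We may therefore take $A=B=(0,1)$.

\emph{Step 1: coefficients.} Recall that every closed subset of a Euclidean space is the zero set of a bounded non-negative smooth function. Let $1\le m<n$ and $0\le\eta\le e^{-4}$.

If $m+1<n$, write $\Gamma_{m+1}=(E_m\times B)\cup(A\times F_m)$. Since this set is closed and is not all of $A\times B$, the sets $E_m$ and $F_m$ are closed in $(0,1)$. Choose smooth $a_m,b_m:\R\to[0,e^{-4}]$ whose zero sets in $(0,1)$ are $E_m$ and $F_m$, and put
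\[
\rho_m(x,y)=\big(a_m(x)+\eta\big)\big(b_m(y)+\eta\big).
\]
If $m+1=n$, choose a smooth $\rho:\R^2\to[0,e^{-8}]$ whose zero set in $(0,1)^2$ is $\Gamma_n$, and put $\rho_m=\rho+\eta^2$.

In both cases $0\le\rho_m\le e^{-6}$. For $\eta>0$ the function $\rho_m$ is positive, and for $\eta=0$ its zero set in $(0,1)^2$ is $\Gamma_{m+1}$.

\emph{Step 2: a Toda system.} On $[0,1]^2$ consider the equations
\begin{equation}\label{eq:system}
\phi_m(x,y)=\int_0^x\!\!\int_0^y\rho_m\,e^{\phi_{m-1}-2\phi_m+\phi_{m+1}},\qquad 1\le m<n,
\end{equation}
with $\phi_0=0$, and $\phi_n=0$ if $n$ is finite. Use the norm $\sup_m\|\phi_m\|_\infty$ on bounded sequences of continuous functions. On the closed unit ball the exponent is at most $4$. The right side thus maps the ball into itself, with Lipschitz constant at most $4e^4e^{-6}<1$, and has a unique fixed point there.

If all the $\phi_m$ are $C^j$, then \eqref{eq:system} shows that they are $C^{j+1}$; so they are smooth. The contraction constant does not depend on $\eta$, and $\rho_m$ converges as $\eta\to0$, uniformly in $(m,x,y)$. Hence the fixed point converges uniformly to the one for $\eta=0$. Put $g_\eta=e^{\phi_1}$.

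\emph{Step 3: the Wronskians.} We claim that the Wronskians of $g_\eta$ are
\begin{equation}\label{eq:wr}
W_m=\Pi_m\,e^{\phi_m},\qquad \Pi_m=\prod_{1\le j<m}\rho_j^{\,m-j},
\end{equation}
for all integers $0\le m\le n$. This is clear for $m=0$ and $m=1$. Suppose it holds up to some $m<n$. The product $\Pi_m$ involves only indices $j$ with $j+1<n$, so it is a function of $x$ times a function of $y$. It is positive on a dense open set, and there $\partial_x\partial_y\log W_m=\partial_x\partial_y\phi_m$. On that set \eqref{eq:toda} and \eqref{eq:system} give
\[
W_{m+1}=\frac{\Pi_m^2\,\rho_m}{\Pi_{m-1}}\,e^{\phi_{m+1}}=\Pi_{m+1}\,e^{\phi_{m+1}} .
\]
By continuity this holds everywhere, which proves \eqref{eq:wr}.

For $g=g_0$ we obtain $\Z_m=\Gamma_2\cup\dots\cup\Gamma_m=\Gamma_m$. For $\eta>0$ the Wronskians in \eqref{eq:wr} are positive, so $g_\eta$ is $\STP_n$ by (F3). Letting $\eta\to0$ shows that $g$ is $\TP_n$.

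\emph{Step 4: strictness.} We show by induction that $g$ is $\STP_m$ for every integer $m\le n$. The case $m=1$ is clear. Suppose that $g$ is $\STP_{m-1}$ and that $g[\bx;\by]=0$ for some $m$-tuples. The first $m-1$ columns of this minor are independent, so there are constants $c_j$ such that
\[
p(x)=g(x,y_m)-\sum_{j<m}c_j\,g(x,y_j)
\]
vanishes at $x_1,\dots,x_m$. Let $x\in(x_1,x_2)$ and $\hat\by=(y_1,\dots,y_{m-1})$. Replacing the last column by $p$ and expanding along it,
\begin{align*}
g\big[(\bx\setminus x_1)\cup x;\by\big]&=(-1)^{m+1}\,p(x)\,g[\bx\setminus x_1;\hat\by],\\
g\big[(\bx\setminus x_m)\cup x;\by\big]&=(-1)^{m}\,p(x)\,g[\bx\setminus x_m;\hat\by].
\end{align*}
The left sides are non-negative and the minors on the right are positive, so $p(x)=0$. Hence $g[\bx';\by]=0$ for every $m$-tuple $\bx'$ in $(x_1,x_2)$. For each such $\bx'$, the same argument in the second variable gives $g[\bx';\by']=0$ for every $m$-tuple $\by'$ in $(y_1,y_2)$. By (F2), $W_m$ vanishes on $(x_1,x_2)\times(y_1,y_2)$. This is impossible, since $\Gamma_m$ is nowhere dense.
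\end{proof}

For example, under $\STP_2$ alone the cross-partial can vanish on any closed nowhere dense set, such as a point, a curve or a product of Cantor sets of positive measure. Under $\STP_3$ its possible zero sets are exactly the closed nowhere dense grids. For location families the gap disappears.

\begin{corollary}\label{cor:location}
A smooth kernel $g(x,y)=\varphi(x-y)$ with property $\PP_n$ is extended totally positive of order $n$. In particular, a smooth kernel of this form is $\STP_\infty$ if and only if it is extended totally positive of every order.
\end{corollary}

\begin{proof}
For $2\le m\le n$, the set $\Z_m$ is a nowhere dense grid, by Proposition~\ref{prop:grid} and Theorem~\ref{thm:class}. Since $W_m$ depends only on $x-y$, if $\Z_m$ contained a line it would contain an open set. So $\Z_m$ is empty, and $W_m>0$. The converse in the last statement is (F3).
\end{proof}

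The additional order cannot be dropped: $e^{-(x-y)^4}$ is $\STP_2$, and its cross-partial vanishes on the diagonal. We close the section by extending Corollary~\ref{cor:aon} to integrands with several changes of sign.

\begin{corollary}\label{cor:multiple}
Let $g$ be smooth with property $\PP_n$, and suppose that the functions $\partial_y^jg(\cdot,y_0)$, $0\le j<n$, are linearly independent on $A$. Let $f$ be bounded, measurable, compactly supported in $A$ and not almost everywhere zero. If $f(x)\prod_i(x-t_i)$ does not take both signs for some $t_1<\dots<t_{n-1}$ in $A$, then $h_f(y_0),\dots,h_f^{(n-1)}(y_0)$ are not all zero.
\end{corollary}

\begin{proof}
Put $S(\bx)=\det\big(\partial_y^{j-1}g(x_i,y_0)\big)$, which is non-negative on increasing $n$-tuples by (F2). By independence, $S(\bx_0)>0$ for some $\bx_0$. Fix $\bx$ and $\by'$, and let $\by$ collapse to $y_0$ in \eqref{eq:harnack}. We obtain $S(\bx_0)\,g[\bx;\by']\le C\,g[\bx_0;\by']\,S(\bx)$, so $S(\bx)>0$ for every $\bx$. The same determinant with rows at $t_1,\dots,t_{n-1},x$ is then a function $p(x)$ with the sign of $\prod_i(x-t_i)$. Hence $\int_Afp\ne0$, and this integral is a linear combination of $h_f(y_0),\dots,h_f^{(n-1)}(y_0)$.
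\end{proof}

\section{Security-bid auctions}

\subsection{The model}

We follow the presentation of DKS in \citet[Section~6.1]{Orrillo2026a}. A bidder of type $v\in[v_L,v_H]$ who invests $X$ generates a payoff $Z$ with density $k(z|v)$. We take $k$ to be positive and twice continuously differentiable on $(0,\infty)\times[v_L,v_H]$. It has the strict monotone likelihood ratio property (SMLRP), that is, it is $\STP_2$, and types are normalized by $E[Z|v]=v+X$. We keep the notation $q=\partial_v\log k$ and $r=\partial_zq$.

A security $S$ is feasible if $0\le S(z)\le z$ and both $S(z)$ and $z-S(z)$ are non-decreasing. Call two distinct feasible securities a \emph{crossing pair} if, for some $z^*>0$, their difference $f=S_1-S_2$ satisfies $(z-z^*)f(z)\ge0$ for all $z$. This difference is continuous. Put
\[
D(v)=\int_0^\infty f(z)\,k(z|v)\,dz .
\]
Lemma~5 of DKS asserts that $D(v)=0$ implies $D'(v)>0$. Like DKS, we assume that expectations can be differentiated in $v$ under the integral sign; we use this for $1$, for $z$ and for $f$.

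\subsection{Order three restores the ranking of slopes}

\begin{proposition}\label{prop:dks}
In this model, suppose that $k$ is also $\TP_3$. At every $v\in(v_L,v_H)$ the score is strictly increasing in $z$, and $D(v)=0$ implies $D'(v)>0$ for every crossing pair.
\end{proposition}

\begin{proof}
Differentiating $\int k=1$ and $\int zk=v+X$ gives $\int qk=0$ and $\int zqk=1$. The score is therefore not constant, and by Corollary~\ref{cor:aon} it is strictly increasing. The last step is that of DKS: if $D(v)=0$, then
\begin{equation}\label{eq:slope}
D'(v)=\int_0^\infty f(z)\,\big[q(z,v)-q(z^*,v)\big]\,k(z|v)\,dz ,
\end{equation}
which is positive.
\end{proof}

The conclusion can be made quantitative. For types $v_-<v<v_+$, let
\[
\lambda_\pm(z)=\frac1{v_\pm-v}\,\frac{\partial}{\partial z}\frac{k(z|v_\pm)}{k(z|v)}\ \ge0,\qquad H(z)=\left(\frac1{\lambda_-(z)}+\frac1{\lambda_+(z)}\right)^{-1},
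\]
with $H(z)=0$ if $\lambda_-(z)\lambda_+(z)=0$. The function $H$ depends only on the densities of the three types and involves no derivative with respect to the type.

\begin{proposition}\label{prop:bound}
Under the hypotheses of Proposition~\ref{prop:dks}, let $v_L\le v_-<v<v_+\le v_H$.
\begin{enumerate}
\item[(a)] $r(z,v)\ge H(z)$ for every $z>0$. The statement becomes false if $H$ is multiplied by any constant greater than one.
\item[(b)] For every crossing pair with $D(v)=0$,
\[
D'(v)\ \ge\ \int_0^\infty H(z)\,T(z)\,dz\ >\ 0,\qquad T(z)=\int_z^\infty f(s)\,k(s|v)\,ds .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: secant scores.} For $w\ne v$ put
\[
s_w(z)=\frac1{w-v}\left(\frac{k(z|w)}{k(z|v)}-1\right),
\]
and let $s_v=q(\cdot,v)$, the pointwise limit as $w\to v$. Write $s_\pm=s_{v_\pm}$. These two functions are strictly increasing by the SMLRP, and $s_\pm'=\lambda_\pm$. With $\mu=v+X$, the normalization gives
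\begin{equation}\label{eq:cov}
\int_0^\infty(z-\mu)\,s_w(z)\,k(z|v)\,dz=1\qquad\text{for every }w,\text{ including }w=v.
\end{equation}

\emph{Step 2: convexity.} For $z_1<z_2<z_3$ and $w<w'$, both different from $v$,
\[
\det\big(1,\ s_w(z_i),\ s_{w'}(z_i)\big)=\frac{\det\big(k(z_i|v),\ k(z_i|w),\ k(z_i|w')\big)}{(w-v)(w'-v)\prod_ik(z_i|v)}\ \ge0 ,
\]
because the permutation that sorts $(v,w,w')$ has the sign of $(w-v)(w'-v)$. Taking limits, the inequality also holds when $w=v$ or $w'=v$. Hence $s_v$ is a concave function of $s_+$ and a convex function of $s_-$.

\emph{Step 3: the inequality.} Fix $z_0$ and write $r_0=r(z_0,v)\ge0$. We may assume that $\lambda_\pm(z_0)>0$; put $\beta_\pm=r_0/\lambda_\pm(z_0)$. The concave function of Step~2 has slope $\beta_+$ at $s_+(z_0)$, so $\beta_+s_+-s_v$ is non-decreasing on $[z_0,\infty)$. Likewise $\beta_-s_--s_v$ is non-decreasing on $(0,z_0]$. Since $\beta_\pm s_\pm$ are non-decreasing,
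\[
u=\beta_+s_++\beta_-s_--s_v
\]
is non-decreasing on all of $(0,\infty)$. By \eqref{eq:cov},
\[
\beta_++\beta_--1=\int_0^\infty(z-\mu)\big(u(z)-u(\mu)\big)k(z|v)\,dz\ \ge0,
\]
which is $r_0\ge H(z_0)$.

\emph{Step 4: sharpness.} Let $Z$ be exponential with mean $\mu=v+X$, where $v_L+X>0$, and write $\mu_\pm=v_\pm+X$. This family is $\STP_\infty$, with
\[
r=\mu^{-2},\qquad\lambda_\pm(z)=\mu_\pm^{-2}\exp\big(z(1/\mu-1/\mu_\pm)\big).
\]
Fix $v$ and $v_+$, take $v_-=v-z^{-2}$, and let $z\to\infty$. Then $\lambda_+(z)\to\infty$ and $\lambda_-(z)\to r$, so $H(z)\to r$. This completes (a).

\emph{Step 5: slopes.} Since $D(v)=0$, we also have $T(z)=-\int_0^zfk$, and so $T\ge0$ on both sides of $z^*$. In \eqref{eq:slope}, write the bracket as $\int_{z^*}^zr(s,v)\,ds$ and apply Tonelli's theorem on each side of $z^*$. This gives $D'(v)=\int rT\ge\int HT$. Each of $\lambda_\pm$ is the continuous derivative of a strictly increasing function, so it is positive on a dense open set, and then so is $H$. As $T$ is continuous and not identically zero, $\int HT>0$.
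\end{proof}

\subsection{The lowest type}

The proofs use types on both sides of the one at which the securities tie. This cannot be avoided.

\begin{example}[Failure at the boundary]\label{ex:end}
Let $u(z)=1-(1-z)_+^3$. This function is $C^2$, concave and non-decreasing, with $u(0)=0$ and $u=1$ on $[1,\infty)$. For $t\in[0,1]$, let $k_0(\cdot|t)$ be the density proportional to
\[
e^{-z}\big(1+t\,u(z)+t^2z\big),\qquad z\ge0 .
\]
At increasing points, the systems $(1,u(z),z)$ and $(1,t,t^2)$ have non-negative minors, and the minors of order two of $(1,z)$ and $(1,t^2)$ are positive. By the Cauchy--Binet formula, $k_0$ is $\TP_\infty$ and has the SMLRP.

Up to a term depending only on $t$, the score is $(u+2tz)/(1+tu+t^2z)$. It is non-decreasing in $z$ by the SMLRP, and it is not constant. The derivative of $E[Z|t]$, which is the covariance of $Z$ with the score, is therefore positive. So $v=E[Z|t]-X$ is a smooth change of parameter with positive derivative, and it meets the normalization.

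At $v_L$, that is at $t=0$, the density is $e^{-z}$ and the score is constant on $[1,\infty)$. The crossing pair in \citet[Example~2]{Orrillo2026a} has a difference $f$ supported on $[1,3]$ with $\int fe^{-z}\,dz=0$. For this pair $D(v_L)=D'(v_L)=0$.
\end{example}

\section{Concluding remarks}

At interior parameters, a failure of transversality that affects some integrands and spares others requires $3\times3$ minors of both signs. When likelihood ratios are strictly increasing and those minors have one sign, a zero derivative can only reflect the scale on which the parameter is measured, and a normalization such as that of DKS rules it out. For smooth kernels the same pattern holds at each order: Wronskians below the top order of strict positivity vanish only along whole lines, while the top one may vanish on any closed nowhere dense set containing those lines. Our arguments use the linear order of both variables, and we leave open whether they have a counterpart for multidimensional states.

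\end{document}
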